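# Feature Screening for Massive Data by Content Addressing: The Optimal Trade-off between Memory and Disk Reads

Claude

*Autonomous unpublished manuscript*

## A Method and Discussions

### A.1 Screening under a Memory Constraint

Qualitative covariates with many levels are the costly case for sure independence screening (Fan and Lv, 2008) when the data do not fit in memory. The usual remedy is to subsample from the disk (Zhu et al., 2022; Pan et al., 2023). Random addressing sampling (RAS) reads rows at independent random addresses, and sequential addressing sampling (SAS) reads windows of rows from random starting points.

Zhu et al. (2022) observe that their subsamples must grow with the number of levels $l$. With $p$ covariates and a smallest active R-squared of $\rho$, their conditions for the averaged measure require $n\gg l\log^2p$ rows in each of $B$ subsamples, and $nB\gg l^2\rho^{-2}\log p$. This leaves open how many reads, and how much memory, screening really needs.

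The answer depends on the fact that a disk, unlike a stream, lets the next address depend on the data. Put

$$T_0=\sqrt l/\rho,\qquad M_0=\min\{l,\rho^{-2}\}.$$

Here $T_0$ is the order of the number of reads needed for one covariate when memory is unlimited. We prove that with $M$ bits of memory the optimal number of reads is, up to logarithmic factors,

$$T_0\max\big\{1,\ (M_0/M)^{1/2}\big\}.\tag{A.1}$$

The optimum is over all adaptive rules that may revisit covariate values freely and that read each response at most once. The levels are assumed roughly balanced, and the disk is assumed to hold enough rows.

For $l>\rho^{-2}$, the rate (A.1) is attained by *content addressing sampling* (CAS), in which the level found in one row is the address of the next. Thus the memory needed to reach $T_0$ reads stops growing with $l$. For fixed $\rho$, CAS screens a covariate with $O(\sqrt l)$ reads and $O(\log l)$ bits. Any method based on RAS or SAS needs at least order $\sqrt l/\log l$ bits to work with so few reads.

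### A.2 The CAS Method

The disk holds $N$ independent and identically distributed rows $(Y_i,Z_{i1},\dots,Z_{ip})$ and cannot be written to. Covariates are treated one at a time, so we usually drop the index $j$. Let $Z\in[l]=\{1,\dots,l\}$, and define

$$\pi_z=P(Z=z),\qquad g_z=\{E(Y|Z=z)-EY\}^2,\qquad V=\sum_z\pi_zg_z,\qquad \mathcal R^2=V/\mathrm{var}(Y).$$

A *read* returns the level of one row and, on request, its response.

Fix a memory parameter $m$ with $1\le m\le\min\{l/(8\kappa),\rho^{-2}\}$, where $\kappa$ is the constant in Assumption B.1. Let $d=\lfloor\{l/(8\kappa m)\}^{1/2}\rfloor$. Each CAS subsample is drawn from its own block of $l+4m$ rows. The block consists of $l$ *table rows* numbered by $[l]$, $2m$ *seed rows* and $2m$ *spare rows*.

Let $F(z)$ be the level stored in table row $z$. A seed row with level $x_1$ starts the *chain* $x_{u+1}=F(x_u)$. Thus $x_1$ is read from the seed row, and $x_{u+1}$ is read from table row $x_u$. Denote the first $m$ chains by $(x_{i,u})$ and the other $m$ by $(y_{k,v})$.

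**Step 1.** Follow each chain $x_i$ for $d$ steps, and store only its endpoint $x_{i,d}$.

**Step 2.** For each $k$, follow $y_k$ to the first $s\le d$ at which $y_{k,s}=x_{i,d}$ for some $i$, and take the smallest such $i$. If there is no such $s$, skip $k$. Otherwise run both chains again to find the smallest $v\le s$ with $y_{k,v}=x_{i,d-s+v}$. Record this level and the two rows it was read from, unless the level has already been recorded.

**Step 3.** For each recorded pair of rows $(r_1,r_2)$, take two unused spare rows $r_3,r_4$. Compute

$$U=\frac{l}{(md)^2}\sum_{\text{recorded pairs}}(Y_{r_1}-Y_{r_3})(Y_{r_2}-Y_{r_4}).\tag{A.2}$$

If $l>\rho^{-2}$, a *basic estimate* is the average of $U$ over $\lceil1/(\rho^2m)\rceil$ blocks.

If $l\le\rho^{-2}$, a standard sketch serves instead. Let $n=\lceil l/(\rho\sqrt m)\rceil$ and $\alpha=n^{-1}\sum_{i\le n}(Y_i-Y_{n+i})e_{Z_i}\in\mathbb R^l$, where the $e_z$ are the coordinate vectors. Let $\beta$ be the same vector formed from $2n$ further rows. Take independent uniform sign vectors $\xi_1,\dots,\xi_m$, each with four-wise independent coordinates and stored in $O(\log l)$ bits. The basic estimate is

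$$\frac lm\sum_{k=1}^m\langle\xi_k,\alpha\rangle\langle\xi_k,\beta\rangle.\tag{A.3}$$

Only the $2m$ inner products are accumulated.

In both cases, form $G$ groups of $C_0$ independent basic estimates. The CAS measure $\widehat R_j^2$ is the median of the $G$ group means. The same rows may serve every covariate.

### A.3 Relation to Earlier Work

The rate $T_0$ goes back to Paninski (2008). For the corresponding testing problem on a stream, Diakonikolas et al. (2019) proved that order $l/(\rho M)$ observations are necessary. They also showed that order $l\log l/(\rho^2M)$ is optimal in a range of $M$. Canonne and Yang (2024) attained $l/(\rho\sqrt M)$ up to a logarithm. Estimate (A.3) obtains that known rate with the sketch of Alon et al. (1999). Recent memory lower bounds, such as those of Garg et al. (2026) and Pensia et al. (2026), also concern streams and do not cover addresses chosen from the data.

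Finding collisions by iterating a map is due to Pollard (1975). Storing only chain endpoints comes from Hellman (1980) and van Oorschot and Wiener (1999). Beame et al. (2013) applied such methods, with a random hash function, to element distinctness and exact frequency moments. In CAS the stored sample is itself the random map. No hash function is needed, and for $m\ll l$ most rows are never read.

Dinur (2020) proved the optimal trade-off for *listing* many collisions, using the staging argument of Borodin and Cook (1982). That argument measures progress by the length of the output, whereas a screening decision is one bit. Our lower bound measures progress by the score of the level means. A Stein identity makes the progress linear in the score, which can then be split over several time scales. To our knowledge, (A.1) is the first matching memory–read trade-off for this statistical problem under adaptive addressing.

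## B Theoretical Properties

Constants in the upper bounds depend only on $\kappa$ and $K$ below. Constants in the lower bounds are absolute unless they carry a subscript. We write $a\lesssim b$ for $a\le Cb$.

### B.1 Uniform Bounds and Screening Consistency under CAS

The upper bounds rest on the following condition.

**Assumption B.1 (Distribution).**

(a) (Response) *For a constant $K\ge2$, $1/2\le\mathrm{var}(Y)\le1$ and $E(Y-EY)^4\le K$.*

(b) (Qualitative Covariates) *For a constant $\kappa\ge1$, every covariate satisfies $1/(\kappa l)\le\pi_z\le\kappa/l$ for all $z$.*

A *word* holds one address, level, counter or running sum.

**Theorem B.2.** *Let Assumption B.1 hold, let $\delta\in(0,1/2)$, and let $C_0$ be a sufficiently large constant. Let $G$ be the smallest odd integer with $G\ge4\log(p/\delta)$, and suppose $N\ge CGl/(\rho^2m)$.*

*(a) Deciding whether $\widehat R_j^2$ reaches a given threshold takes $O(m)$ words and at most $CGT_0(M_0/m)^{1/2}$ reads. No response is read twice in this computation.*

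*(b) With probability at least $1-\delta$, for all $j\le p$,*

$$\frac{7\mathcal R_j^2-2\rho}{64\kappa}\ \le\ \widehat R_j^2\ \le\ 3\kappa\mathcal R_j^2+\frac{\rho}{32\kappa}.$$

Section C.1 contains the proof. The measure tracks $\mathcal R_j^2$ only within constant factors, which is enough for screening. Let $\mathcal M_T$ be the true model, and put $\widehat{\mathcal M}=\{j:\widehat R_j^2\ge\rho/(16\kappa)\}$.

**Assumption B.3 (Signal and Dependence).**

(a) (Signal) *$\mathcal R_j^2\ge\rho$ for all $j\in\mathcal M_T$.*

(b) (Largest Eigenvalue) *$\mathrm{var}\{\sum_jf_j(Z_j)\}\le\tau\sum_j\mathrm{var}\{f_j(Z_j)\}$ for all functions $f_j$.*

**Theorem B.4.** *Under Assumption B.3 and the conditions of Theorem B.2,*

$$P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le96\kappa^2\tau/\rho\big)\ge1-\delta.$$

Section D contains the proof.

**Remark.** For $l>\rho^{-2}$ and the largest permitted $m$, screening takes $O\{T_0\log(p/\delta)\}$ reads per covariate and $O(\rho^{-2})$ words, apart from the output list. The disk needs $O\{l\log(p/\delta)\}$ rows. Some condition like Assumption B.1(b) is necessary. With arbitrary unknown level frequencies, order $l^{2/3}$ observations are needed even with unlimited memory (Chan et al., 2014).

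### B.2 Lower Bounds under Adaptive Addressing

A *$(T,M)$-rule* for one covariate has states $S_t\in\{0,1\}^M$, with $S_1$ fixed. At step $t\le T$, it uses $(t,S_t)$ to choose a row and to decide whether to request the response. It then computes $S_{t+1}$ from $(t,S_t)$ and the values read. The state $S_{T+1}$ determines whether the covariate is kept. Computation is unrestricted. The rule may also consult an independent random seed of any length at no memory cost.

A rule is *valid* if, for every law satisfying Assumption B.1, it keeps the covariate with probability at least $3/4$ when $\mathcal R^2\ge\rho$, and at most $1/4$ when $\mathcal R^2=0$. We distinguish two classes of rules.

- A rule is *single-use* if it never reads the same response twice. It may revisit levels freely and choose addresses from both levels and responses.
- A rule is *response-free* if, for each seed, its sequence of addresses is determined by the covariate column. It may read responses repeatedly.

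CAS belongs to both classes. Let $\Lambda=\log(l/\rho)$, and let $l_0$ be a sufficiently large absolute constant.

**Theorem B.5.** *Let $l\ge l_0$, $\rho\le1/16$ and $M\ge\Lambda$. For every $N$, a valid $(T,M)$-rule has the following properties.*

*(a) $T\ge T_0/5$.*

*(b) If it is single-use, then $T\ge c\Lambda^{-2}T_0(M_0/M)^{1/2}$.*

*(c) For each $k\ge1$ there is $c_k>0$ such that, if the rule is response-free, $T\le kT_0$ and $l\ge\rho^{-2}/c_k$, then $M\ge c_k\rho^{-2}$.*

Section C.2 contains the proof. Part (a) is the classical bound. Combining the upper and lower bounds gives the main result.

**Theorem B.6.** *Let $l\ge\max\{l_0,8\kappa\}$, $\rho\le1/16$, $M\ge C\Lambda$ and $N\ge Cl\rho^{-2}$. Suppose responses are fixed-point numbers of $O(\Lambda)$ bits. The least number $T^*$ of reads made by a valid single-use rule with $M$ bits satisfies*

$$c\Lambda^{-2}\ \le\ \frac{T^*}{T_0\max\{1,(M_0/M)^{1/2}\}}\ \le\ C\Lambda^{1/2}.$$

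Section C.3 contains the proof. Two remarks describe the scope of these results.

**Remark.** We do not prove Theorem B.5(b) without the single-use condition. Taking $N\asymp T_0$, such a result would give a time lower bound $N^{1+c}$ for a decision problem on general branching programs with $N^c$ bits. Known bounds in that model are only slightly superlinear (Beame et al., 2003), and Dinur (2020) discusses the same obstacle. Part (c) shows that the threshold $\rho^{-2}$ persists under rereading for response-free rules.

**Remark.** The lower bounds concern marginal screening, where each decision uses one covariate and the response. All reads have the same cost, so the hardware advantage of consecutive reads is not modeled.

### B.3 Lower Bound under RAS and SAS

A rule *uses SAS* if it reads, in order, $B$ windows of $n$ consecutive rows, so that $T=nB$. The starting points are independent and uniform on $\{1,\dots,N-n+1\}$, and each is drawn when its window begins. RAS is the case $n=1$. The next result transfers a streaming bound of the type in Diakonikolas et al. (2019) to these schemes.

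**Theorem B.7.** *Let $l\ge l_0$ and $\rho\le1/16$. A valid $(T,M)$-rule that uses RAS or SAS satisfies*

$$T\ge c\min\Big\{\frac{l}{\rho^2M\log l},\ \frac{l}{\rho\sqrt M},\ \frac{N-n+1}{M}\Big\}.$$

Section C.4 contains the proof. For fixed $\rho$ and $N\ge2\max\{l,n\}$, it gives $TM\gtrsim l/\log l$. This is the exponential gap in memory stated in Section A.1.

## C Proof of the Main Theorems

We repeatedly use one fact. If rows are independent and identically distributed and are visited adaptively, the contents of the distinct rows, in order of first visit, are again independent with the same law.

### C.1 Proof of Theorem B.2

**1. Proof of (a).**

The two rows of a recorded pair are distinct. If $v=1$, one of them is the seed row of $y_k$, which $x_i$ never visits. If $v>1$, they are the table rows $y_{k,v-1}$ and $x_{i,d-s+v-1}$, which differ because $v$ is minimal. Different pairs have different levels, so no response is read twice.

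One subsample takes at most $md+3md+4m\le3\sqrt{lm}$ reads and $O(m)$ words. Hence a basic estimate takes $O(\rho^{-2}\sqrt{l/m})$ reads when $l>\rho^{-2}$. Otherwise it takes $4n=O\{l/(\rho\sqrt m)\}$ reads. Both quantities are $O\{T_0(M_0/m)^{1/2}\}$.

Since $\rho^2m\le1$, a basic estimate occupies $O\{l/(\rho^2m)\}$ rows in either case. To compare the median with a threshold, it is enough to count the group means that reach it.

**2. Proof of (b).**

**Step 1. (Probability of recording a level.)** Let $\mathcal A$ be the set of levels recorded in one subsample, and put $q_z=(md\pi_z)^2$. We show that

$$q_z/4\le P(z\in\mathcal A)\le2q_z,\qquad P(z,z'\in\mathcal A)\le4q_zq_{z'}\quad(z\ne z').\tag{C.1}$$

In their first $d$ steps, the chains visit at most $2md$ distinct rows. A recorded level occurs in at least two of them. A union bound over positions gives both upper bounds.

For the lower bound, fix $i,k\le m$ and $1\le v\le u\le d$. Let $\mathcal E(i,k,u,v)$ be the event that the following three conditions hold.

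1. The levels $x_{i,1},\dots,x_{i,d},y_{k,1},\dots,y_{k,v-1}$ are distinct. Call their set $\mathcal L$.
2. $x_{i,u}=y_{k,v}=z$.
3. No other chain enters $\mathcal L$ in its first $d$ steps.

Reveal $x_i$, then $y_k$ up to step $v$, and then the other chains. While the conditions hold, each revealed step of $x_i$ and $y_k$ reads a new row. Each step of another chain reads either a new row or a row whose level is already known to lie outside $\mathcal L$.

Two of the new rows must contain $z$. Each remaining new row, of which there are at most $2md$, only has to avoid a set of at most $2d$ levels determined by the earlier rows. Therefore

$$P\{\mathcal E(i,k,u,v)\}\ge\pi_z^2(1-2d\kappa/l)^{2md}\ge\pi_z^2(1-4md^2\kappa/l)\ge\pi_z^2/2.$$

On this event, $y_k$ follows $x_i$ from $z$ onward. The first stored endpoint it meets is that of $x_i$, at $s=d-u+v$. The second run then stops at $z$, so $z\in\mathcal A$.

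The $m^2d(d+1)/2$ events are disjoint, because each determines the two chains that contain $z$ and the first position of $z$ in each. Summing their probabilities proves (C.1).

**Step 2. (Moments of (A.2).)** Let $Y'$ be a response from an independent row, and put $w_z=E\{(Y-Y')^2|Z=z\}$. Then $\sum_z\pi_zw_z\le2$ and $\sum_z\pi_zw_z^2\le16K$. Also,

$$V/\kappa\le l\sum_z\pi_z^2g_z\le\kappa V.$$

Condition on the levels in the table and seed rows. The products in (A.2) are then independent, and the product for level $z$ has mean $g_z$ and second moment $w_z^2$. By (C.1), $V/(4\kappa)\le EU\le2\kappa V$, and

$$EU^2\le\frac{l^2}{(md)^4}\Big\{2\sum_zq_zw_z^2+4\Big(\sum_zq_zg_z\Big)^2\Big\}\le\frac{32\kappa Kl}{(md)^2}+4\kappa^2V^2\lesssim\frac1m+V^2.$$

The last inequality uses $md^2\ge l/(32\kappa)$. After averaging, a basic estimate $\bar U$ satisfies

$$V/(4\kappa)\le E\bar U\le2\kappa V,\qquad \mathrm{var}(\bar U)\lesssim V^2+\rho^2.\tag{C.2}$$

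**Step 3. (Moments of (A.3).)** Put $\theta=E\alpha$, so that $\|\theta\|^2=\sum_z\pi_z^2g_z$. Estimate (A.3) has mean $l\|\theta\|^2$. By four-wise independence, its second moment given $(\alpha,\beta)$ is at most

$$l^2\{\langle\alpha,\beta\rangle^2+2\|\alpha\|^2\|\beta\|^2/m\}.$$

Let $\Sigma=E\alpha\alpha^\top=(1-1/n)\theta\theta^\top+n^{-1}\mathrm{diag}(\pi_zw_z)$. Then

$$E\langle\alpha,\beta\rangle^2=\|\Sigma\|_F^2\le2\|\theta\|^4+\frac{32\kappa K}{ln^2},\qquad E\|\alpha\|^2\le\|\theta\|^2+\frac2n.$$

Since $m\le l$, the second moment is $O\{V^2+l^2/(mn^2)\}$. So (C.2) holds here too.

**Step 4. (The median.)** For large $C_0$, Chebyshev's inequality puts a group mean within $(V+\rho)/(32\kappa)$ of its expectation with probability at least $7/8$. By Hoeffding's inequality, the median lies in the same interval except with probability $e^{-G/4}\le\delta/p$. Now use $\mathcal R^2/2\le V\le\mathcal R^2$ and a union bound over $j$. □

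### C.2 Proof of Theorem B.5

Let $Z$ be uniform on $[l]$, and let $Y\in\{-1,1\}$ satisfy $E(Y|Z=z)=\mu_z$. Under $P_0$, set $\mu=0$. Under $P_1$, first draw the $\mu_z$ independently and uniformly from $[-2\sqrt\rho,2\sqrt\rho]$, and then draw the rows. Every resulting law satisfies Assumption B.1.

Here $\mathcal R^2$ is at least the empirical variance of the $\mu_z$. That variance divided by $\rho$ has a law free of $\rho$ and converges to $4/3$. Hence $P_1(\mathcal R^2\ge\rho)\ge0.9$ for $l\ge l_0$, and a valid rule satisfies

$$P_1(\text{keep})-P_0(\text{keep})\ge0.4.\tag{C.3}$$

Fix a seed for which (C.3) holds. Let $\mathcal K$ be the Kullback–Leibler divergence of the final state under $P_1$ from the final state under $P_0$. Pinsker's inequality gives $\mathcal K\ge0.32$. Expectations below are under $P_1$, and the scores $\psi_t$ and $\Psi(t)$ are defined in Section E.1.

**1. Proof of (a).**

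The rule can be simulated from $T$ rows that are independent given $\mu$. Apply Lemma E.1 with $W$ the sequence of their levels and $S_t$ the list of all earlier responses. Since $z_t$ is uniform and independent of $\Psi(t)$,

$$E\Psi_{z_t}(t)^2=E\|\Psi(t)\|^2/l\le4(t-1)/l.$$

Thus $0.32\le8\rho^2T^2/l$, which proves (a).

**2. Proof of (b).**

We may assume $M\le l$, since otherwise (a) suffices. We may also assume $T\le l/\rho=e^\Lambda$, since otherwise the bound is immediate.

Let $W$ be the whole covariate column. Let $z_t$ be the level of the row whose response is read at step $t$, with $z_t=0$ if no response is read. No response is read twice, so the rule has the form described in Section E.1. Write $E^*$ for expectation given $(W,\mu)$.

**Step 1. (Two time scales.)** Put

$$\lambda=T/l,\qquad a=\lceil2\lambda+4\Lambda\rceil,\qquad b=\lceil2+\Lambda\rceil,\qquad D=\lceil\sqrt{lM}\rceil.$$

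Cut time into *epochs* of $l$ steps, and cut each epoch into *stages* of $D$ steps. Final pieces may be shorter. There are at most $\lambda+1$ epochs and $2T/D+1$ stages.

Call a response read *excess* if at least $a$ responses of its level were read earlier. Call a non-excess read *surplus* if at least $b$ responses of its level were read earlier in the same epoch. Call every other response read *regular*. The type of a read is determined before its response is seen.

**Step 2. (Splitting the score.)** Suppose $t$ lies in the epoch beginning at $t_0$ and the stage beginning at $t_1$. Write $\Psi(t)=\Psi^{(1)}+\dots+\Psi^{(5)}$, where the five vectors sum the scores of the following reads.

1. Non-excess reads before $t_0$.
2. Regular reads in $[t_0,t_1)$.
3. Regular reads in $[t_1,t)$.
4. Surplus reads in $[t_0,t)$.
5. Excess reads before $t$.

Define $h^{(1)}=E^*(\Psi^{(1)}|S_{t_0})$ and $h^{(2)}=E^*(\Psi^{(2)}|S_{t_1})$. Given $(W,\mu)$, the past and future are independent conditionally on the current state, and $z_t$ is a function of $S_t$. Therefore

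$$E^*(\Psi^{(i)}_{z_t}|S_t)=E^*(h^{(i)}_{z_t}|S_t),\qquad i=1,2.$$

Lemma E.1 and Jensen's inequality now give

$$\mathcal K\le20\rho^2\sum_tE\Big\{(h^{(1)}_{z_t})^2+(h^{(2)}_{z_t})^2+(\Psi^{(3)}_{z_t})^2+(\Psi^{(4)}_{z_t})^2+(\Psi^{(5)}_{z_t})^2\Big\}.\tag{C.4}$$

Let $n_{\max}$ be as in Lemma E.3(c). That lemma gives $\|n_{\max}\|_{L^3}\lesssim a$ and $P(n_{\max}>a)\le e^{-3\Lambda}\le T^{-3}$. Since $|\psi_t|\le2$, the fifth terms sum to at most $4$.

**Step 3. (One epoch.)** Let $X'$ be the variable of Lemma E.3(b) for this epoch, so that $\|X'\|_{L^3}\lesssim M$. Responses are read from distinct rows. Hence

$$\sum_{t\in\text{epoch}}(h^{(1)}_{z_t})^2\le b\|h^{(1)}\|^2+X'\|h^{(1)}\|_\infty^2.$$

Lemma E.2(b) gives $E\|h^{(1)}\|^2\le8aM$. Jensen's inequality, Lemma E.2(a) and a union bound give

$$E\|h^{(1)}\|_\infty^4\le E\|\Psi^{(1)}\|_\infty^4\lesssim(a\Lambda)^2.$$

By the Cauchy–Schwarz inequality, the first terms contribute $O(a\Lambda M)$ per epoch.

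Next, let $Q_{z,k}$ be the sum of the first $k$ surplus scores of level $z$ in the epoch, or of all of them if there are fewer. Put $\Gamma=\max_{z\le l,\,k\le T}Q_{z,k}^2/k$. Lemma E.2(a) and $lT\le e^{2\Lambda}$ give $\|\Gamma\|_{L^3}\lesssim\Lambda$.

Let $n'_z$ be the number of surplus reads of level $z$ in the epoch. Then $\sum_zn'_z\le X'$, and

$$\sum_{t\in\text{epoch}}(\Psi^{(4)}_{z_t})^2\le\Gamma\,n_{\max}\sum_zn'_z\le\Gamma\,n_{\max}X'.$$

By Hölder's inequality, the fourth terms also contribute $O(a\Lambda M)$ per epoch.

**Step 4. (One stage.)** Let $X$ be the variable of Lemma E.3(a) for this stage. Since $D^2\le4lM$, we have $EX\le9M$. At most $X$ response reads in the stage repeat the level of an earlier response read in it. Only those reads can have $\Psi^{(3)}_{z_t}\ne0$.

All coordinates of $h^{(2)}$ and $\Psi^{(3)}$ are bounded by $2b$ in absolute value. Thus

$$\sum_{t\in\text{stage}}\big\{(h^{(2)}_{z_t})^2+(\Psi^{(3)}_{z_t})^2\big\}\le\|h^{(2)}\|^2+8b^2X.$$

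By Lemma E.2(b), the expectation is at most $8bM+72b^2M\lesssim\Lambda^2M$.

**Step 5. (Conclusion.)** Insert these bounds into (C.4), and use $a\lesssim(\lambda+1)\Lambda$. This gives

$$0.32\le\mathcal K\lesssim\rho^2\Lambda^2M\Big(1+\frac{T^2}{l^2}+\frac{T}{\sqrt{lM}}\Big).$$

So at least one of the following holds:

$$M\gtrsim\frac1{\rho^2\Lambda^2},\qquad T\gtrsim\frac{T_0}{\Lambda}\Big(\frac lM\Big)^{1/2},\qquad T\gtrsim\frac{T_0}{\Lambda^2}\Big(\frac{\rho^{-2}}M\Big)^{1/2}.$$

The second and third alternatives each give (b). Under the first, $(M_0/M)^{1/2}\lesssim\Lambda$, and (b) follows from (a).

**3. Proof of (c).**

For this part, let the $\mu_z$ under $P_1$ be independent and uniform on $\{-2\sqrt\rho,2\sqrt\rho\}$. Inequality (C.3) holds by the same argument, and we again fix a seed.

Condition on the covariate column, which fixes all addresses. Responses of different levels are then independent, and two responses of the same level have correlation $r=4\rho$. Cut time into $L$ stages of at most $\lceil T/L\rceil$ steps.

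**Step 1. (Exposed levels.)** Let $n_z$ count the distinct visited rows of level $z$. Call $z$ *exposed* if $n_z\ge3$, or if $n_z=2$ and some stage visits both rows.

The divergence of the responses in these $n_z$ rows from independent fair signs is at most the logarithm of the second moment of their likelihood ratio. This equals

$$\log\frac{(1+r)^{n_z}+(1-r)^{n_z}}2\le\frac{r^2n_z^2}2.$$

For $n_z\ge3$ we have $n_z^2\le9\binom{n_z}3$, and $E\sum_z\binom{n_z}3\le T^3/l^2$. By Lemma E.3(a), the expected number of exposed levels with $n_z=2$ is $O\{LM+T^2/(Ll)\}$.

Replace the responses of all exposed levels by independent fair signs. By Pinsker's inequality and $T\le kT_0$, the probability of keeping the covariate, averaged over the column, changes by at most

$$C\Big(\frac{k^3}{\rho\sqrt l}+\frac{k^2}L+LM\rho^2\Big)^{1/2}.\tag{C.5}$$

**Step 2. (Remaining pairs.)** Every remaining correlation joins two rows that are visited in disjoint sets of stages. Classify these pairs by the set $A\subset\{1,\dots,L\}$ of stages that visit the row with the smaller address. Replace the pairs by independent fair signs, one class at a time.

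For class $A$, condition on all other responses. Give the first member of each pair to one party and the second member to another. The first party can run the stages in $A$, and the second can run the rest. Announcing the state after each stage takes $LM$ bits. By Lemma E.4, this replacement changes the probability of keeping by at most $r\sqrt{LM}$.

After at most $2^L$ replacements, the visited responses have their law under $P_0$. So (C.5) plus $2^{L+2}\rho\sqrt{LM}$ is at least $0.4$.

Take $L$ to be a sufficiently large multiple of $k^2$, and then take $c_k$ sufficiently small. If $l\ge\rho^{-2}/c_k$ and $M<c_k\rho^{-2}$, the sum is below $0.4$, a contradiction. □

### C.3 Proof of Theorem B.6

The lower bound follows from Theorem B.5(a) and (b).

For the upper bound, apply Theorem B.2 with $p=1$, $\delta=1/4$ and threshold $\rho/(16\kappa)$. The resulting rule is valid and single-use. It uses only the first $O(l\rho^{-2})$ rows, so a word has $O(\Lambda)$ bits. We may therefore take $m\asymp\min\{M/\Lambda,M_0\}$, which gives the stated number of reads. □

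### C.4 Proof of Theorem B.7

Use $P_0$ and $P_1$ from the start of Section C.2. Fix the rule's seed, and keep the starting points random.

**Step 1. (Replacing windows by fresh rows.)** The following comparison is in the style of Jaeger and Tessaro (2019). Fix $\mu$, and consider an ideal experiment in which every window contains new independent rows.

Let $S$ be the state before a window in the real experiment, and let $\mathcal W_i$ be the contents of the window starting at $i$. By the chain rule, reading this window increases the divergence of the real state from the ideal state by at most

$$\frac1{N-n+1}\sum_iI(S;\mathcal W_i)\le\frac{nM}{N-n+1}.$$

For the inequality, note that windows whose starting points agree modulo $n$ are independent. Their mutual informations with $S$ therefore sum to at most $H(S)\le M$.

The total divergence is thus at most $TM/(N-n+1)$. If this exceeds $1/200$, the theorem holds. Otherwise, Pinsker's inequality shows that (C.3) holds in the ideal experiment with $0.3$ in place of $0.4$.

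**Step 2. (The ideal experiment.)** Let $W$ consist of all levels and starting points. Put $h_t=E\{\Psi(t)|S_t,W,\mu\}$. This vector does not depend on levels from step $t$ onward, so it is independent of $z_t$.

The largest level count $n_{\max}$ is a function of $W$. Lemmas E.2(b) and E.3(c) give

$$Eh_{t,z_t}^2=\frac{E\|h_t\|^2}l\le\frac{8M}l\Big(\log l+\frac{2T}l\Big).$$

Lemma E.1 now yields $1\lesssim\rho^2TM(\log l+T/l)/l$. This gives one of the first two bounds in the theorem. □

## D Screening Consistency

### D.1 Proof of Theorem B.4

**Step 1. (Total signal.)** We first bound the total signal, as in Zhu et al. (2022). Put $f_j=E(Y|Z_j)-EY$, so that $V_j=\mathrm{var}(f_j)$. Then

$$\sum_jV_j=\mathrm{cov}\Big(Y,\sum_jf_j\Big)\le\Big\{\mathrm{var}(Y)\,\tau\sum_jV_j\Big\}^{1/2}.$$

Hence $\sum_j\mathcal R_j^2\le\tau$.

**Step 2. (Coverage and model size.)** Work on the event in Theorem B.2(b). If $j\in\mathcal M_T$, then $\widehat R_j^2\ge5\rho/(64\kappa)$, so $j\in\widehat{\mathcal M}$.

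If $j\in\widehat{\mathcal M}$, then $3\kappa\mathcal R_j^2\ge\rho/(32\kappa)$. By Step 1, at most $96\kappa^2\tau/\rho$ indices have this property. □

## E Technical Lemmas

### E.1 Technical Lemmas for the Score

Let $P_0$ and $P_1$ specify $\mu$ as at the start of Section C.2. Let $W$ be independent of $\mu$ and have the same law under both. Starting from a fixed $S_1$, consider a process with the following steps.

1. A level $z_t\in[l]\cup\{0\}$ is determined by $(t,W,S_t)$.
2. Given $(W,\mu)$ and the past, a sign $y_t$ is drawn with mean $\mu_{z_t}$, where $\mu_0=0$.
3. The state $S_{t+1}$ is determined by $(t,W,S_t,y_t)$.

Define

$$\psi_t=\frac{y_t}{1+y_t\mu_{z_t}},\qquad\Psi(t)=\sum_{s<t}\psi_se_{z_s}\in\mathbb R^l.$$

We set $e_0=0$ and take coordinate $0$ of every vector to be zero. Given $(W,\mu)$, the $\psi_t$ are martingale differences with $|\psi_t|\le2$.

**Lemma E.1.** *The divergence of $(W,S_{T+1})$ under $P_1$ from its law under $P_0$ is at most*

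$$4\rho^2\sum_{t=1}^TE\Big[E\{\Psi_{z_t}(t)\,|\,S_t,W,\mu\}^2\Big].$$

*Proof.* Put $u_t=E(\mu_{z_t}|S_t,W)$. Given $(S_t,W)$, the sign $y_t$ has mean $u_t$ under $P_1$ and mean zero under $P_0$. The divergence between these two laws is at most $u_t^2$. The chain rule and data processing therefore bound the final divergence by $\sum_tEu_t^2$. This first step is standard for streams (Diakonikolas et al., 2019).

Fix $W$ and a state $s$ for which $z_t=z\ne0$. Let $f(\mu)=P(S_t=s|W,\mu)$. It is a sum, over response histories, of products of the factors $(1+y_{t'}\mu_{z_{t'}})/2$ for $t'<t$. Differentiating gives

$$\partial f/\partial\mu_z=E\{1(S_t=s)\Psi_z(t)|W,\mu\}.$$

Let $\phi(x)=(4\rho-x^2)/2$. It vanishes at $\pm2\sqrt\rho$ and has derivative $-x$. Integration by parts gives Stein's identity,

$$E\{\mu_zf(\mu)\}=E\{\phi(\mu_z)\,\partial f/\partial\mu_z\}.$$

Hence $u_t=E\{\phi(\mu_{z_t})\Psi_{z_t}(t)|S_t,W\}$. Condition further on $\mu$, and apply Jensen's inequality with $0\le\phi\le2\rho$. □

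**Lemma E.2.** *Condition on $(W,\mu)$. Let $J$ be a set of steps such that membership of $t$ in $J$ is determined before $y_t$ is drawn. Suppose $J$ contains at most $a$ steps of each level, and put $\Xi=\sum_{t\in J}\psi_te_{z_t}$.*

*(a) $P(\Xi_z^2>8ax)\le2e^{-x}$ for all $z$ and $x>0$.*

*(b) If $S$ takes at most $2^M$ values, then $E\|E(\Xi|S)\|^2\le8aM$.*

*Proof.* Fix $\gamma\in\mathbb R^l$. By Hoeffding's lemma, the running product of $\exp(\gamma_{z_t}\psi_t-2\gamma_{z_t}^2)$ over $t\in J$ is a supermartingale. Thus

$$E\exp\langle\gamma,\Xi\rangle\le\exp(2a\|\gamma\|^2).$$

Chernoff's bound gives (a).

For (b), let $h_s=E(\Xi|S=s)$. Jensen's inequality gives $P(S=s)\exp\langle\gamma,h_s\rangle\le\exp(2a\|\gamma\|^2)$. Taking $\gamma=h_s/(4a)$ yields

$$\|h_s\|^2\le8a\log\{1/P(S=s)\}.$$

Average over $s$ and use $H(S)\le M$. □

### E.2 Technical Lemmas for Adaptive Addressing

**Lemma E.3.** *Let the rows be independent and identically distributed with uniform levels. Fix a deterministic $(T,M)$-rule and an interval of $D$ steps. Let $n_z$ count the distinct rows of level $z$ visited in that interval.*

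*(a) $X=\sum_z(n_z-1)_+$ satisfies $Ee^X\le\exp(M+2D^2/l)$.*

*(b) If $D\le l$ and $b\ge2+\log l$, then $X'=\sum_z(n_z-b)_+$ satisfies $Ee^{X'}\le e^{M+2}$.*

*(c) The largest number $n_{\max}$ of distinct rows of one level visited in the whole run satisfies $Ee^{n_{\max}}\le l\exp(2T/l)$.*

*Proof.* Following Borodin and Cook (1982), run the interval on the same data from each of the $2^M$ possible starting states. The actual value of $e^X$ is at most the sum of its values over these runs, and likewise for $e^{X'}$. For a fixed starting state, the distinct rows visited have independent uniform levels. It therefore suffices to bound each moment for $D$ independent levels and multiply by $2^M$.

For (a), each draw repeats an earlier level with conditional probability at most $D/l$. The moment is at most $\{1+(e-1)D/l\}^D\le\exp(2D^2/l)$.

For (b), $X'$ cannot decrease when draws are added. A Poisson variable with integer mean $l$ is at least $l$ with probability at least $1/2$. With that many draws, the level counts are independent Poisson variables with mean one. Hence the moment is at most

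$$2(1+e^{e-1-b})^l\le2e.$$

For (c), the initial state is fixed. Each count is dominated by a binomial $(T,1/l)$ variable, whose exponential moment is at most $\exp(2T/l)$. Sum over the levels. □

**Lemma E.4.** *Two parties hold the first and second members, respectively, of independent pairs of unbiased signs with correlation $r$. They run an interactive protocol whose transcript has at most $k$ bits. The divergence of the transcript under correlation $r$ from the transcript under correlation zero is at most $r^2k$.*

*Proof.* This follows from inequality (10) in the arXiv version of Hadar et al. (2019), a consequence of their Theorems 4 and 5. □
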